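# Exponential learning curve and sharp perfect-learning threshold for narrow ReLU teachers under weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU teacher with $K$ hidden units in dimension $N$ has about $NK$ parameters, and replica theory predicts that a Bayes-optimal student learns it perfectly from $P=NK$ noise-free samples. We determine what empirical risk minimization with weight decay achieves when the student is arbitrarily wide and trains both layers and an output bias. We assume Gaussian inputs, noise-free labels, readouts $\pm1$, and orthonormal or random teacher directions, with $K\to\infty$ and $K\le N^{1/4}$. For $P=\tilde\alpha NK$, no choice of weight decay makes the error vanish at any finite $\tilde\alpha$. For large $\tilde\alpha$, the mean absolute error of minimum-norm interpolation is $e^{-\Theta(\tilde\alpha)}$. Perfect learning sets in much later, at a sharp threshold that we compute in closed form for every pattern of readout signs. It is asymptotic to $0.829\ldots NK^{3/2}$ for balanced signs and to $1.323\ldots NK^{3/2}/\sqrt{\ln K}$ for the committee machine. All results are rigorous and concern global minimizers.

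## 1 Introduction and related works

How many examples does a trained network need to identify the rule behind its data? The teacher-student setting makes this question precise. For one hidden layer, statistical physics answers it in terms of the ratio $\tilde\alpha=P/(NK)$ between samples and teacher parameters [2, 3, 4].

Pérez Ortiz et al. [1] extended this picture from Bayesian learning to empirical risk minimization (ERM) in the narrow regime $1\ll K\ll N$. Their replica computation treats a student with the teacher's width and readouts. They find that the noise-free Bayes-optimal error vanishes for $\tilde\alpha\ge1$, and that tuned weight decay can come close to Bayes-optimal performance. They leave trainable readouts open.

We study a ReLU student that knows neither the width nor the readouts. Such a student can split a hidden unit into many nearly parallel ones, and use the kink of the activation to memorize individual samples at very low cost. We show that this effect determines both the decay of the error and the onset of perfect learning.

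**Related works —** Weight decay on both layers of a wide ReLU network is a convex problem over measures [5, 6, 7]. In our regime, norm-based bounds [5, 6] give a mean absolute error of order $\tilde\alpha^{-1/2}$. Sharp ERM asymptotics and perfect-recovery thresholds have been derived for quadratic activation [8, 9], where the problem reduces to matrix sensing.

For ReLU, the closest results are the following. Akiyama and Suzuki [10] prove recovery of an orthogonal teacher with positive readouts from polynomially many samples. Wang, Hua, Candès and Pilanci [11] find a transition of Donoho–Tanner type [12] at $P=2N$ for a linear teacher and a student with a skip connection. For several ReLU units they give a deterministic sufficient condition. Dual certificates are also used by Zhou and Ge [13] for the population loss, and by Del Grande, Brune and Carioni [14] to study sparsity. To our knowledge, no published work gives the decay law or the sharp threshold for a ReLU teacher of growing width.

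Our proofs borrow the golfing scheme of Gross [15], the small-ball method [16], and the identity-perturbation construction for ellipsoid fitting [17, 18].

**Our contributions —** We treat noise-free regression with Gaussian inputs and a nearly orthonormal teacher of width $1\ll K\le N^{1/4}$.

- We prove that the error is at least $e^{-C(1+\tilde\alpha)}$, simultaneously for all values of the weight decay. Tuning therefore never reaches the predicted Bayes-optimal error.
- We prove an upper bound $e^{-c\tilde\alpha}$ on the mean absolute error of minimum-norm interpolation, for large $\tilde\alpha$.
- We prove a sharp transition to exact recovery and give its location in closed form.

## 2 Setting and main results

### 2.1 Empirical risk minimization, and convex formulation

Let $\sigma(t)=\max(t,0)$ and $\sigma_w(x)=\sigma(w\cdot x)$. The inputs $x_1,\dots,x_P$ are i.i.d. $\mathcal N(0,I_N)$. The labels are $y^\star_\mu=f^\star(x_\mu)$, where

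$$f^\star(x)=b^\star+\frac1{\sqrt K}\sum_{k\le K}s_k\,\sigma(w_k^\star\cdot x),\qquad |w_k^\star|=1,\quad s_k\in\{\pm1\}.$$

With $\Gamma_{kl}=w_k^\star\cdot w_l^\star$, we assume throughout that

$$K\to\infty,\qquad K\le N^{1/4},\qquad \|\Gamma-I\|_{\rm F}\le K^{-3/4}.\tag{1}$$

Independent uniform directions satisfy the last condition with high probability (w.h.p.), since $\mathbb E\|\Gamma-I\|_{\rm F}^2\le K^2/N$. The sequential limit of [1], with $N\to\infty$ first, is included.

The student is $f(x)=b+\sum_{j\le M}a_j\sigma(w_j\cdot x)$, of any width $M>\max(P,K)$. As in [1], the output bias is not penalized. For $\lambda>0$, ERM minimizes

$$\frac1{2P}\sum_{\mu\le P}\big(y_\mu^\star-f(x_\mu)\big)^2+\frac{\lambda}{2\sqrt K}\sum_{j\le M}\big(a_j^2+|w_j|^2\big).\tag{2}$$

By $\lambda=0$ we mean minimum-norm interpolation: the second sum is minimized subject to zero training error. We measure performance by

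$$\epsilon_1(f)=\mathbb E_x|f(x)-f^\star(x)|.$$

The mean-square generalization error is at least $\epsilon_1(f)^2$.

Write a network as $f=b+\int\sigma_w\,d\nu(w)$, with $\nu$ a signed measure on the unit sphere. We call the total variation $\|\nu\|$ its *cost*. The teacher has cost $\sqrt K$. By homogeneity of $\sigma$ and Carathéodory's theorem, (2) is equivalent to the same problem over measures with penalty $\lambda\|\nu\|/\sqrt K$. For $y\in\mathbb R^P$, let $\|y\|_X$ be the least cost of a network taking the values $y_\mu$ on the samples.

A *certificate* is a vector $r\in\mathbb R^P$ such that $\eta_r(w)=\sum_\mu r_\mu\sigma(w\cdot x_\mu)$ satisfies

$$\sum_\mu r_\mu=0,\qquad |\eta_r(w)|\le|w|\ \text{ for all }w,\qquad \eta_r(w_k^\star)=s_k\ \text{ for all }k.\tag{3}$$

By the Hahn–Banach theorem, the teacher is a minimum-norm interpolator if and only if a certificate exists. Every certificate satisfies $|r\cdot y|\le\|y\|_X$ for all $y$.

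### 2.2 Main results: learning curve and closed form threshold

**Theorem 1 (learning curve).** *There are absolute constants $c,C>0$ with the following property. Assume (1), fix $\tilde\alpha>0$, and let $P=\lfloor\tilde\alpha NK\rfloor$. Then w.h.p., for every $\lambda\ge0$ and every global minimizer $\hat f_\lambda$,*

$$\epsilon_1(\hat f_\lambda)\ge e^{-C(1+\tilde\alpha)},$$

*and, if $\tilde\alpha\ge C$,*

$$\epsilon_1(\hat f_\lambda)\le e^{-c\tilde\alpha}+3\sqrt\lambda .$$

The lower bound is uniform in $\lambda$, so it also applies when $\lambda$ is tuned using the data or the test error.

To state the threshold, let $p\in[0,\frac12]$ be the fraction of readouts with the minority sign. Let $Z$ be standard normal, with density $\varphi$. Define

$$q=\max(p,K^{-1/2}),\qquad \mathbb P(Z>t_q)=q,\qquad D=\frac{\varphi(t_q)}{q(1-q)},$$

$$P_c=\sqrt{\frac{2}{\pi-2}}\;\frac{NK^{3/2}}{D}.\tag{4}$$

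**Theorem 2 (perfect-learning transition).** *Assume (1), take $\lambda=0$, and fix $\varepsilon\in(0,1)$.*

1. *If $P\le(1-\varepsilon)P_c$, then w.h.p. every global minimizer has strictly smaller cost than the teacher and nonzero generalization error.*
2. *If $P\ge(1+\varepsilon)P_c$, then w.h.p. every global minimizer equals $f^\star$ on all of $\mathbb R^N$. Each of its nonzero hidden weight vectors is a positive multiple of some $w_k^\star$.*

Since $D\sim\sqrt{2\ln(1/q)}$ as $q\to0$, the two extreme cases are

$$P_c=\frac{NK^{3/2}}{2\sqrt{1-2/\pi}}\quad(p=\tfrac12),\qquad\qquad P_c\sim\sqrt{\frac2{\pi-2}}\,\frac{NK^{3/2}}{\sqrt{\ln K}}\quad(p=0).$$

The second is the all-ones committee machine, the running example of [1].

## 3 Two mechanisms of memorization

This section is an informal guide. The proofs are in the Supplementary Material.

**Clouds of hidden units —** Replace part of a teacher unit by a Gaussian cloud of units of radius $\ell$. The cloud acts on the samples within distance $\ell$ of the kink, and its covariance can be fitted to those samples. Each dyadic value of $\ell$ contributes about $NK$ effective parameters. At accuracy $\epsilon$, about $\ln(1/\epsilon)$ scales are available. Balancing $NK\ln(1/\epsilon)$ against $P$ gives the exponential law.

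**Flipping one sample —** A unit can also be tilted so that exactly one sample crosses its kink. This forces $s_kr_\mu\le(2+o(1))|w_k^\star\cdot x_\mu|/N$ on any certificate. A typical sample lies at distance about $1/K$ from the nearest kink, while (3) needs $\sum_\mu r_\mu y_\mu^\star=\sqrt K$. Hence $P$ must be of order $NK^{3/2}$. Optimizing $r$ under these constraints gives (4).

When $p<K^{-1/2}$, this optimum would put its negative mass on fewer than $NK$ samples. A cloud memorizes so few samples cheaply, which is why $p$ is replaced by $q$. Most of the proof consists in showing that there is no further obstruction.

## 4 Discussion and conclusion

For a wide ReLU student, the ratio $\tilde\alpha$ controls the decay of the error, but perfect learning requires $\tilde\alpha\asymp\sqrt K/D$. The threshold is set by the distances from individual samples to the nearest kink, which the overlap matrices of replica theory do not record. There is no conflict with [1], whose student has fixed readouts and no spare units.

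Several questions remain. We do not identify the constant in the exponential rate, and our upper bound is for the mean absolute error only. We have not optimized the exponent $1/4$ in (1). Label noise and the convergence of gradient descent are not treated.

# Supplementary Material

## A Notation and tools

### A.1 Notation

The constants $c,C$ are absolute in Sections A and B. In Sections C and D they may depend on $\varepsilon$ and on the limit of $q$. The symbols $o(\cdot)$ and $O(\cdot)$ may depend on all fixed parameters. *Negligible* means smaller than every power of $1/K$.

Let $z_k=w_k^\star\cdot x$. Let $\xi\in\mathbb R^n$, with $n=N-K$, be the component of $x$ orthogonal to the teacher. Then $z\sim\mathcal N(0,\Gamma)$ and $\xi\sim\mathcal N(0,I)$ are independent.

We write $\mathbb E_0$ and $\|\cdot\|_a$ for the expectation and $L^a$ norm when $x=(z,\xi)$ is standard Gaussian. The teacher directions are then the basis vectors $e_k$. Let $L$ be the density of $\mathcal N(0,\Gamma)$ with respect to $\mathcal N(0,I)$. By (1), Gaussian integration and the Hanson–Wright inequality:

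- $\|L-1\|_a\to0$ for every fixed $a$;
- the complement of $\Omega=\{|L-1|\le K^{-1/2}\}$ has negligible probability under both laws.

Put $S(z)=(1,\operatorname{sgn}z_1,\dots,\operatorname{sgn}z_K)$ and $[\phi]=\mathbb E(1+Z^2)|\phi(Z)|$. Define

$$\varsigma=\sqrt{1-2/\pi},\quad \psi_0(t)=\frac{|t|-\sqrt{2/\pi}}{\varsigma},\quad \phi_0=\frac{2\psi_0}{\varsigma},\quad h_a(t)=(|t|+a)^{-1/2}.$$

For $u\perp e_k$ with $|u|\le1$, the Taylor remainder at the $k$-th unit is

$$R_{k,u}=\sigma_{e_k+u}-\mathbf 1\{z_k>0\}\,(e_k+u)\cdot x=\big(-\operatorname{sgn}(z_k)\,u\cdot x-|z_k|\big)_+ .$$

Under $\mathbb E_0$, the variables $z_k$ and $u\cdot x$ are independent. Hence

$$\begin{gathered}\mathbb P_0(R_{k,u}\ne0)\le C|u|,\qquad \|R_{k,u}\|_2\le C|u|^{3/2},\\ \mathbb E_0(1+|z_k|)R_{k,u}\le C|u|^2,\qquad \mathbb E_0h_a(z_k)R_{k,u}\ge\frac{c|u|^2}{\sqrt{|u|+a}}.\end{gathered}\tag{5}$$

Set $\tau=1/(K\ln K)$ and $u_1=\tau/\ln K$. For a linear functional $\Lambda$, let

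$$\|\Lambda\|_*=\sup_{|w|=1}|\Lambda\sigma_w|+\max_k\sup_{u\perp e_k,\ u_1\le|u|\le1}|u|^{-3/2}|\Lambda R_{k,u}|.$$

A function $\rho$ is identified with the functional $f\mapsto\mathbb E_0\rho f$. By (5), $\|\rho\|_*\le C\|\rho\|_2$.

### A.2 Clouds with prescribed variances

In this subsection $N\le P\le N^{1.4}$.

**Lemma 1.** *There are $c_0>0$ and an event $\mathcal E$ of probability $1-o(1)$ with the following property. Let $\gamma\in\mathbb R^P$ be a function of $(z_\mu)$ with $\gamma_\mu\ge-c_0$ and $|\gamma|\le c_0\sqrt N$. On $\mathcal E$, except with probability $N^{-2}$, there is $\Sigma\succeq0$ with $\operatorname{tr}\Sigma=1$ and $\xi_\mu^\top\Sigma\xi_\mu=1+\gamma_\mu$ for all $\mu$.*

*Proof.* Put $\hat\xi_\mu=\xi_\mu/|\xi_\mu|$ and $Y_\mu=\hat\xi_\mu\hat\xi_\mu^\top-I/n$. Define

$$\mathcal M(a)=\tfrac n{n-1}\sum_\mu a_\mu Y_\mu,\qquad \mathcal G_{\mu\mu'}=\tfrac n{n-1}\operatorname{tr}Y_\mu Y_{\mu'} .$$

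Then $\hat\xi_\mu^\top\mathcal M(a)\hat\xi_\mu=(\mathcal Ga)_\mu$, and $E=\mathcal G-I$ has zero diagonal.

Theorem 5.62 of [19] concerns the Gram matrix $I+E$ of $P$ independent unit vectors that are isotropic up to scale in dimension at least $P$. It gives

$$\mathbb E\|E\|_{\rm op}\le C\Big(\ln P\ \mathbb E\max_\mu\sum_{\mu'}E_{\mu\mu'}^2\Big)^{1/2}.$$

It applies to the normalized $Y_\mu$ in the space of traceless symmetric matrices. The entries of $E$ have sub-exponential norm at most $C/n$. Thus w.h.p.

$$\|E\|_{\rm op}\le\frac{\sqrt P\ln^2N}{N},\qquad \Big\|\sum_\mu\hat\xi_\mu\hat\xi_\mu^\top\Big\|_{\rm op}\le\frac{CP}N,\qquad \max_\mu\Big|\frac{|\xi_\mu|^2}n-1\Big|\le\frac{\ln N}{\sqrt N}.$$

This is the event $\mathcal E$.

Define $\gamma'$ by $1+\gamma'_\mu=n(1+\gamma_\mu)/|\xi_\mu|^2$. It is independent of the $\hat\xi_\mu$, and on $\mathcal E$ it satisfies the hypotheses with $2c_0$. The matrix $\Sigma=(I+\mathcal M(\mathcal G^{-1}\gamma'))/n$ has the required trace and values. To prove $\Sigma\succeq0$, write

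$$\mathcal G^{-1}\gamma'=\gamma'-e+\mathcal G^{-1}Ee,\qquad e=E\gamma'.$$

Bernstein's inequality gives $|e|_\infty\le C\ln N/\sqrt N$ except with probability $N^{-3}$. Therefore

$$\|\mathcal M(e)\|_{\rm op}\le C\tfrac PN|e|_\infty\to0,\qquad \|\mathcal M(\mathcal G^{-1}Ee)\|_{\rm F}\le C\|E\|_{\rm op}\sqrt P\,|e|_\infty\to0.$$

In $\mathcal M(\gamma')$, consider first the indices with $|\gamma'_\mu|\le2c_0$. By Bernstein's inequality and a $\frac14$-net, they contribute operator norm at most $C(|\gamma'|/\sqrt n+c_0)\le Cc_0$, except with probability $e^{-n}$. The remaining $\gamma'_\mu$ are positive, with sum at most $|\gamma'|^2/(2c_0)$. They contribute a matrix $\succeq-Cc_0I$. Choose $c_0$ small. ∎

**Lemma 2.** *If $y\in\mathbb R^P$ is a function of $(z_\mu)$, then w.h.p. $\|y\|_X\le C(N^{-1/2}|y|_2+N^{-1/4}|y|_4)$.*

*Proof.* Treating positive and negative parts separately, assume $y\ge0$. Let $B$ be a large multiple of the quantity in parentheses. Apply Lemma 1 with $1+\gamma_\mu=(1+y_\mu/B)^2$. The network

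$$\sqrt{2\pi}\,B\,\mathbb E_{v\sim\mathcal N(0,\Sigma)}\sigma(v\cdot\xi)-B=B\sqrt{\xi^\top\Sigma\xi}-B$$

takes the values $y_\mu$ and has cost at most $\sqrt{2\pi}B$. ∎

### A.3 A single unit sees only the additive part of a product

**Lemma 3.** *Let $\pi_1,\dots,\pi_K$ be even, centered, complex functions of one variable.*

*(a) For unit $w$, $|\mathbb E_0\pi_k(z_k)\sigma_w|\le C[\pi_k]w_k^2$.*

*(b) If $[\pi_k]\le\delta_1\le\min(\frac14,\delta_2)$ and $\|\pi_k\|_2\le\delta_2$ for all $k$, then*

$$\Big\|\prod_k(1+\pi_k(z_k))-1-\sum_k\pi_k(z_k)\Big\|_*\le C\delta_1\delta_2 .$$

*Proof.* We have $|t|=\frac1\pi\int_{\mathbb R}(1-\cos\omega t)\,\omega^{-2}d\omega$. So every even centered $f$ satisfies

$$\mathbb E_0f\sigma_w=-\frac1{2\pi}\int_{\mathbb R}\mathbb E_0\big[fe^{i\omega w\cdot x}\big]\,\omega^{-2}d\omega .$$

Put $\gamma_l=e^{-\omega^2w_l^2/2}$ and $\hat\pi_l=\mathbb E\pi_l(Z)\cos(\omega w_lZ)$. Centering gives

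$$|\hat\pi_l|\le[\pi_l]\min(2,\omega^2w_l^2/2)\le4[\pi_l](1-\gamma_l).$$

In (a), the integrand is at most $[\pi_k]w_k^2e^{-\omega^2(1-w_k^2)/2}$. This proves the claim for $w_k^2\le\frac12$. Otherwise it follows from $\mathbb E_0[\sigma_w\mid z_k]\le1+|z_k|$.

In (b), call the function $f$. Then

$$|\mathbb E_0fe^{i\omega w\cdot x}|\le\sum_{|I|\ge2}\ \prod_{l\in I}|\hat\pi_l|\prod_{l\notin I}\gamma_l .$$

Compare this sum with the law of a random subset of $\{1,\dots,K\}$ that contains each $l$ independently with probability $1-\gamma_l$. For unit $w$, the sum is at most $16\delta_1^2\min(1,\omega^2)$. Hence $|\mathbb E_0f\sigma_w|\le C\delta_1^2$.

For $w=e_k+u$, we have $\mathbb E_0fR_{k,u}=\mathbb E_0f\sigma_w$. Indeed, $f$ is even in each coordinate and orthogonal to functions of $z_k$. Splitting according to whether $k\in I$ bounds the sum by

$$\big(4\delta_1|\hat\pi_k|+16\delta_1^2e^{-\omega^2/2}\big)\min(1,\omega^2|u|^2).$$

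By Plancherel, the first factor has $L^2(d\omega)$ norm at most $C\delta_1\delta_2$. The $L^2(d\omega)$ norm of $\min(\omega^{-2},|u|^2)$ is $C|u|^{3/2}$. Apply Cauchy–Schwarz. ∎

**Lemma 4.** *There is $c_1>0$ with the following property. Let $\phi_k=(1+a_k)\phi_0+b_k-n_k$ be even and centered, with constants $a_k,b_k$ and $|a_k|+|b_k|+[n_k]\le c_1$. Put $\eta(w)=\sum_ks_k\mathbb E_0\phi_k(z_k)\sigma_w$.*

*(a) For unit $w$, $|\eta(w)|\le1-c$ if $\max_{k\le K}w_k^2\le\frac12$, and $s_k\eta(w)\ge-1+c$ if $w_k^2\ge\frac12$.*

*(b) For $u\perp e_k$ with $|u|\le1$,*

$$s_k\big(\eta(e_k+u)-\eta(e_k)\big)\le\sqrt{1+|u|^2}-1-c|u|^2-\mathbb E_0n_k(z_k)R_{k,u}.$$

*Proof.* First let all $\phi_k=\phi_0$. For unit $w$ we have $\eta(w)=\sum_ks_kg(w_k)$, where $g(y)=\sum_jg_jy^j$ and the $g_j$ are the squared normalized Hermite coefficients of $\psi_0$. Only even $j\ge2$ occur, $g(1)=1$, and $g_4>0$. So $0\le g(y)\le y^2-g_4y^2(1-y^2)$, and

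$$|\eta(w)|\le1-g_4\big(1-\max_{k\le K}w_k^2\big).\tag{6}$$

Also $s_k\eta(w)\ge-\frac12$ when $w_k^2\ge\frac12$. Homogeneity gives both claims in this case.

In general, Lemma 3(a) shows that the perturbation changes $\eta$ by at most $Cc_1$ on the sphere. In (b), the perturbations with index $l\ne k$ contribute at most $Cc_1|u|^2$. The one with index $k$ contributes $\mathbb E_0(a_k\phi_0+b_k-n_k)R_{k,u}$. Use (5) and take $c_1$ small. ∎

## B The learning curve: proof of Theorem 1

The rows of $\Gamma^{-1/2}W^\star$ are orthonormal, where $W^\star$ has rows $w_k^\star$. Replacing the teacher directions by these rows changes $f^\star$ by at most $\|\Gamma-I\|_{\rm F}$ in $L^1$. By Markov's inequality, the change in empirical $L^1$ is also $o(1)$ w.h.p. We use this to pass to an orthonormal teacher where indicated.

### B.1 A bounded test function

Fix an even centered $\phi$ of at most linear growth, and let $G_\phi=K^{-1/2}\sum_ks_k\phi(z_k)$. Uniformly over networks $d$ of cost at most $2\sqrt K$,

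$$|\mathbb E_0G_\phi d|\le3\|\phi\|_2\|d\|_1+o(1).\tag{7}$$

To prove this, normalize $\|\phi\|_2=1$ and write $f=e^{iG_\phi}/\mathbb E_0e^{iG_\phi}=\prod_k(1+\pi_k)$. Then $\|\pi_k-is_k\phi/\sqrt K\|_2=O(1/K)$. By Lemma 3, the centered function $f-1-iG_\phi$ has correlation $O(1/K)$ with every $\sigma_w$, $|w|=1$. Its correlation with $d$ is therefore $O(K^{-1/2})$. Finally, $|f-1|\le\sqrt e+1+o(1)<3$.

### B.2 Lower bound

Let $J=\lceil C(1+\tilde\alpha)\rceil$ with $C$ large. Put $\ell_j=4^{-j}$ for $1\le j\le J$, and $\epsilon=8^{-J-1}$. We show that w.h.p.

$$\|y^\star\|_X\le(1-\epsilon)\sqrt K.\tag{8}$$

For matrices $\Sigma_{kj}\succeq0$ of unit trace, consider

$$f=b+\frac1{\sqrt K}\sum_ks_k\Big[(1-2\epsilon)\sigma(z_k)+\epsilon\sum_j\ell_j^{-3/2}\big(\mathbb E_{v\sim\mathcal N(0,\Sigma_{kj})}\sigma(z_k+\ell_jv\cdot\xi)-\sigma(z_k)\big)\Big].$$

The net coefficient of $\sigma(z_k)$ in the bracket is positive, and $\mathbb E|w_k^\star+\ell_jv|\le1+\ell_j^2/2$. So the cost is at most

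$$\Big(1-2\epsilon+\frac\epsilon2\sum_j\ell_j^{1/2}\Big)\sqrt K\le\big(1-\tfrac32\epsilon\big)\sqrt K.$$

We now choose the covariances so that $f$ nearly interpolates. Let $\zeta(t)=\mathbb E\sigma(t+Z)-\sigma(t)$, which lies in $[0,\varphi(t)]$. Put

$$\upsilon(t)=-2\sigma(t)+\sum_j\ell_j^{-1/2}\zeta(t/\ell_j),\qquad Y=\frac1{\sqrt K}\sum_ks_k\big(\upsilon(z_k)-\mathbb E\upsilon(Z)\big).$$

The sum over $j$ is at most $Ch_{\ell_J}(t)$, so $\mathbb E\upsilon(Z)^2\le CJ$. Every moment of $Y$ stays bounded as $K\to\infty$. Let $\bar Y$ be $Y$ clipped at $\pm\ln K$, and set

$$T=\sum_j\ell_j^{-1}\mathbb E\varphi(Z/\ell_j)^2\asymp J,\qquad \gamma^{kj}(z)=-\frac{2s_k\,\varphi(z_k/\ell_j)\,\bar Y}{T\sqrt{K\ell_j}} .$$

Independence under $\mathbb E_0$ and $\|L-1\|_2\to0$ give $\mathbb E[\ell_j^{-1}\varphi(z_k/\ell_j)^2\bar Y^2]\le CJ$ for large $K$. By Hoeffding's inequality, w.h.p. for all $k,j$,

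$$\sum_\mu\gamma^{kj}(z_\mu)^2\le C\tilde\alpha N/J\le c_0^2N.$$

Also $\gamma^{kj}=O(K^{-1/2}\ln K)$ uniformly. Lemma 1 provides $\Sigma_{kj}$ with $\xi_\mu^\top\Sigma_{kj}\xi_\mu=1+\gamma^{kj}(z_\mu)$ for all $\mu,k,j$.

Uniformly in $t$ and $|\gamma|\le\frac12$,

$$\mathbb E\sigma(t+\ell\sqrt{1+\gamma}\,Z)=\sigma(t)+\ell\zeta(t/\ell)+\tfrac12\ell\gamma\,\varphi(t/\ell)+O(\ell\gamma^2).$$

For a suitable bias, the residual on each sample is therefore a function of $z$ alone:

$$f-f^\star=\epsilon(Y-U\bar Y)+O(K^{-1/2}\ln^2K),\qquad U=\frac1{TK}\sum_{k,j}\ell_j^{-1}\varphi(z_k/\ell_j)^2 .$$

The variable $U$ is bounded and tends to $1$ in probability. So the fourth moment of the residual tends to zero. By Markov's inequality and Lemma 2, the residual can be removed at cost $o(\sqrt K)$. This proves (8).

For every $\lambda\ge0$, a minimizer has cost at most $\|y^\star\|_X$. Pass now to the orthonormal teacher. We have $\mathbb E_0G_{\phi_0}f^\star=1$, while (6) and (8) give $\mathbb E_0G_{\phi_0}\hat f_\lambda\le1-\epsilon$. By (7), $\epsilon_1(\hat f_\lambda)\ge c\epsilon-o(1)$. This is the lower bound.

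### B.3 Upper bound

Take the teacher orthonormal and fix $\epsilon\le1/e$. Let $\mathcal F$ be the set of differences $d=f-f^\star$, where $f$ has cost $\|\nu\|\le\sqrt K$ and $\|d\|_1\le\epsilon$. With independent random signs $\iota_\mu$, put $\mathcal R(d)=P^{-1}\sum_\mu\iota_\mu d(x_\mu)$. We claim that

$$\mathbb E\sup_{d\in\mathcal F}|\mathcal R(d)|\le C\epsilon\sqrt{\ln(1/\epsilon)/\tilde\alpha}+o(1).\tag{9}$$

**The units are close to the teacher's.** A unit vector with $w_k^2>\frac12$ has the form $\pm(e_k+u)/\sqrt{1+|u|^2}$, and we set $\operatorname{dist}(w)=|u|$. For the other unit vectors, set $\operatorname{dist}(w)=1$.

Take $\phi=(1+a)\phi_0+b-\vartheta h_\epsilon$, with $\vartheta$ a small absolute constant. Choose $a$ and $b$, of size at most $C\vartheta$, so that $\mathbb E\phi(Z)=0$ and $\mathbb E\phi(Z)\sigma(Z)=1$. Then $\|\phi\|_2\le C\sqrt{\ln(1/\epsilon)}$. Lemma 4 and (5) give

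$$1-|\eta(w)|\ge c\operatorname{dist}(w)^2(\operatorname{dist}(w)+\epsilon)^{-1/2}.$$

Moreover, $\int(1-|\eta|)\,d|\nu|\le\sqrt K-\int\eta\,d\nu=-\sqrt K\,\mathbb E_0G_\phi d$. By (7), for large $K$ and all $d\in\mathcal F$,

$$\int\max(\operatorname{dist}(w),\epsilon)^{3/2}\,d|\nu|(w)\le C\sqrt K\,\epsilon\sqrt{\ln(1/\epsilon)}.\tag{10}$$

Let $\mathcal P$ be the orthogonal projection onto the span of the orthonormal functions $S_k(z)\xi_i$. We bound $\mathcal R(d-\mathcal Pd)$ and $\mathcal R(\mathcal Pd)$ separately.

**The remainder.** For $|u|,|u'|\le\ell$,

$$|R_{k,u}-R_{k,u'}|\le|(u-u')\cdot x|\,\mathbf 1\{|z_k|\le|u\cdot x|+|u'\cdot x|\}.$$

By Khintchine's inequality, the sub-exponential norm on the range of $\mathcal P$ is at most a constant times the $L^2$ norm. So the increments of $(1-\mathcal P)R_{k,u}$ have $L^2$ norm at most $C\sqrt\ell\,|u-u'|$ and sub-exponential norm at most $C|u-u'|$. Chaining Bernstein's inequality over a Euclidean ball [20] gives, with probability at least $1-2e^{-t}$,

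$$\sup_{|u|\le\ell}|\mathcal R((1-\mathcal P)R_{k,u})|\le C\Big(\ell^{3/2}\sqrt{\tfrac{N+t}P}+\ell\,\tfrac{N+t}P\Big).$$

The same bound with $\ell=1$ holds for $(1-\mathcal P)\sigma_w$ over $|w|\le1$. We use these bounds for all $k$ and all dyadic $\ell\in[\epsilon,1]$. The second term is of lower order because $N/P\to0$.

If $w_k^2>\frac12$, then $\sigma_w$ is the sum of three terms: $R_{k,u}/\sqrt{1+|u|^2}$, an element of the range of $\mathcal P$, and a function $\mathbf 1\{\pm z_k>0\}\,v\cdot z$ with $|v|\le1$. Functions of the last type are annihilated by $\mathcal P$. The expected supremum of $|\mathcal R|$ over them is at most $CK/\sqrt P$, by a second moment bound. The bias of $d\in\mathcal F$ is at most $C\sqrt K$ in absolute value. Together these terms contribute $O(K^{3/2}/\sqrt P)=o(1)$.

With (10), this bounds $\mathbb E\sup_{\mathcal F}|\mathcal R(d-\mathcal Pd)|$ by the right side of (9).

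**The projection.** We have $\mathcal R(\mathcal Pd)=\mathbb E_0Qd$, where

$$Q=S(z)^\top B\xi,\qquad B=P^{-1}\sum_\mu\iota_\mu S(z_\mu)\xi_\mu^\top.$$

Put $\beta=\sqrt{K+1}\,\|B\|_{\rm op}$. Conditionally on the signs, $B$ is Gaussian with i.i.d. columns, which gives $\mathbb E\beta\le C/\sqrt{\tilde\alpha}$. The vector $v=B^\top S(z)$ satisfies $|v|\le\beta$. Define

$$\tilde Q=\beta\,e^{|v|^2/2\beta^2}\sin(Q/\beta),\qquad|\tilde Q|\le2\beta.$$

Given $z$, the Hermite expansion of $\tilde Q$ is $\beta\sum_{j\text{ odd}}\pm(|v|/\beta)^j\,\mathrm{He}_j(Q/|v|)/j!$, and its first term is $Q$. For unit $w$, let $\hat w$ be the direction of its $\xi$-component. The conditional variance of $\sigma_w$ is at most $1$, so

$$|\mathbb E_0(Q-\tilde Q)\sigma_w|\le C\,\mathbb E_0(v\cdot\hat w)^2/\beta\le C\beta/K.$$

Hence $|\mathbb E_0Qd|\le2\beta\epsilon+C\beta/\sqrt K$ on $\mathcal F$. This proves (9).

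**Conclusion.** Take $\epsilon=e^{-c\tilde\alpha}$ with $c$ small and $\tilde\alpha\ge1/c$. By symmetrization, contraction and (9), the variable

$$\sup_{d\in\mathcal F}\Big|\,\|d\|_1-\frac1P\sum_\mu|d(x_\mu)|\,\Big|$$

has mean at most $\epsilon/4$ for large $K$. It is $2\sqrt{K/P}$-Lipschitz in the data, so it is at most $\epsilon/2$ w.h.p.

If $f$ has cost at most $\sqrt K$ and $\|d\|_1>\epsilon$, then $\epsilon d/\|d\|_1\in\mathcal F$ by convexity. So every $f$ of cost at most $\sqrt K$ satisfies

$$\|d\|_1\le\max\Big(\epsilon,\ \frac2P\sum_\mu|d(x_\mu)|\Big).$$

Comparison with the teacher shows that $\hat f_\lambda$ has cost at most $\sqrt K$ and mean-square training error at most $2\lambda$. The upper bound follows, after decreasing $c$ to absorb the $o(1)$ from orthonormalizing the teacher. ∎

## C Below the threshold: proof of Theorem 2(1)

Let $K_\pm$ be the number of readouts of each sign, and let $m_\pm=\min\{|z_k|:s_k=\pm1\}$, with $\min\emptyset=\infty$. By symmetry assume $K_-=pK$. Passing to subsequences, assume $q\to q_0$. These conventions also apply in Section D.

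Removing samples cannot increase $\|y^\star\|_X$, so take $P=\lfloor(1-\varepsilon)P_c\rfloor$. Then $N\le P\le CN^{11/8}$.

**Lemma 5.** *W.h.p., every certificate satisfies $s_kr_\mu\le(2+o(1))|z_{\mu k}|/N$ for all $\mu$ and $k$.*

*Proof.* Let $I_k=\{\mu':|z_{\mu'k}|\le N^{-1/2}\ln^2N\}$. W.h.p., $|I_k|\le N^{0.9}$ and $0<|z_{\mu k}|\le\ln N$ for all $\mu,k$.

Let $v$ be the component of $\xi_\mu$ orthogonal to $\{\xi_{\mu'}:\mu'\in I_k\setminus\{\mu\}\}$. By Gaussian tails and a union bound, w.h.p. for all $\mu,k$,

$$|v|^2=(1+o(1))N,\qquad |v\cdot\xi_{\mu'}|\le\tfrac14|v|\ln N\quad\text{for }\mu'\notin I_k\cup\{\mu\}.$$

Move $w_k^\star$ by $u=-2z_{\mu k}v/|v|^2$. This sends $z_{\mu k}$ to $-z_{\mu k}$ and changes the sign of no other preactivation.

The function $s_k\eta_r(w)-|w|$ is differentiable and maximal at $w_k^\star$. Hence $\nabla\eta_r(w_k^\star)=s_kw_k^\star$, which is orthogonal to $u$. It follows that

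$$1+s_kr_\mu|z_{\mu k}|=s_k\eta_r(w_k^\star+u)\le1+\tfrac12|u|^2=1+2z_{\mu k}^2/|v|^2.\qquad∎$$

Suppose a certificate exists. Put $G_0=K^{-1/2}\sum_ks_k\psi_0(z_k)$, and expand $K=\sum_ks_k\eta_r(w_k^\star)$ using $\sigma(t)=(t+|t|)/2$. By (3), the linear part is $O(\sqrt K)$ and constants contribute nothing. Thus for every $t$,

$$\sum_\mu r_\mu\big(G_0(z_\mu)+t\big)=(2/\varsigma+o(1))\sqrt K.\tag{11}$$

Lemma 5 says that $\pm r_\mu\le(2+o(1))m_\pm(z_\mu)/N$.

**Case $q_0>0$.** The variables $K_+m_+$, $K_-m_-$ and $G_0$ converge jointly to two exponentials of mean $\sqrt{\pi/2}$ and a standard normal, all independent. Indeed, under $\mathbb E_0$, conditioning on $m_\pm>y_\pm/K$ keeps the coordinates independent and does not change the limit law of $G_0$. All moments are bounded, and $L\to1$.

Take $t=t_q$. By Chebyshev's inequality, the left side of (11) is w.h.p. at most

$$(1+o(1))\frac{2P}{NK}\sqrt{\frac\pi2}\Big(\frac{\mathbb E(Z+t)_+}{1-q}+\frac{\mathbb E(Z+t)_-}{q}\Big)=(1+o(1))\frac{2P}{NK}\sqrt{\frac\pi2}\,D.$$

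Since $\varsigma^2\pi/2=(\pi-2)/2$, this forces $P\ge(1-o(1))P_c$, a contradiction.

**Case $q_0=0$.** Take $t=(1+\varepsilon)\sqrt{2\ln(1/q)}$, and let $y=(G_0+t)_-$. Since $\mathbb E_0e^{-tG_0}=e^{t^2/2+o(1)}$, we have $\mathbb E_0y^a\le C_aq^{(1+\varepsilon)^2}$ for every fixed $a\ge1$. Hölder's inequality gives

$$\mathbb E(y^2+y^4)\le Cq^{1+\varepsilon},\qquad \mathbb E[K_-m_-y]\le Cq^{1+\varepsilon}\quad\text{if }K_->0.$$

We claim that $-\sum_\mu r_\mu y(z_\mu)\le o(\sqrt K)$ w.h.p. If $p\ge K^{-1/2}$, this follows from Lemma 5, the second bound and Markov's inequality. If $p<K^{-1/2}$, the first bound gives $\sum_\mu(y^2+y^4)(z_\mu)=o(NK)$, and Lemma 2 gives $\|y\|_X=o(\sqrt K)$.

The positive part of $G_0+t$ contributes at most $(1+o(1))\frac{2P}{NK}\sqrt{\pi/2}\,t$ to (11). As $t\sim(1+\varepsilon)D$, we obtain $P\ge(1-o(1))P_c/(1+\varepsilon)$, again a contradiction.

So w.h.p. there is no certificate, and all minimizers have cost below $\sqrt K$. A finite network equal to $f^\star$ must reproduce its gradient jump across each teacher hyperplane, which takes cost at least $\sqrt K$. Hence no minimizer equals $f^\star$. ∎

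## D Above the threshold: proof of Theorem 2(2)

Adding samples preserves unique recovery. It therefore suffices to treat $P=\lceil(1+5\varepsilon)P_c\rceil$ with $\varepsilon<\frac1{10}$. Put $\delta=\varepsilon/16$.

We work in the coordinates $x=(z,\xi)$. The teacher directions become $e_k$, and the norm in (3) becomes $|w|_\Gamma=(w^\top\tilde\Gamma w)^{1/2}$ with $\tilde\Gamma=\operatorname{diag}(\Gamma,I)$. We construct a population certificate that respects the bound of Lemma 5, transfer it to the samples, and verify (3).

### D.1 The population certificate

**Construction.** Let $h=h_{1/K}$ and

$$\psi=\psi_0-K^{-\delta}(h-\mathbb Eh(Z)),\qquad G=\frac1{\sqrt K}\sum_kc_k\psi(z_k).$$

Here $c_k=1$ if $s_k=1$, and $c_k=-c_-$ otherwise. The number $c_-$ satisfies $|c_--1|\le\ln^{-2}K$ and is chosen below. We use profiles

$$F_\pm(y)=e^{t_\pm y-t_\pm^2/2}\chi_\pm(y-t_\pm),$$

where $\chi_\pm\ge0$ are fixed, smooth and compactly supported, with $\mathbb E\chi_\pm(Z)=1$. We also use weights $\Pi_\pm(z)$, normalized by $\mathbb E_0\Pi_\pm=1$.

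- *If $q_0>0$*, take $t_\pm=0$. Let $\chi_+\le\frac{1+\varepsilon}{1-q_0}$ and $\chi_-\le\frac{1+\varepsilon}{q_0}$ approximate the normalized indicators of $\{y>-t_{q_0}\}$ and $\{y<-t_{q_0}\}$. Let $\Pi_\pm\propto(\min(m_\pm,K^{-1}\ln K)-\tau)_+$.
- *If $q_0=0$*, take $\chi_+=\chi_-$ even and at most $1+\varepsilon$. Let $t_+=0$ and $t_-=-(1-\frac\varepsilon2)\sqrt{2\ln(1/q)}$. Keep $\Pi_+$ as above, and let $\Pi_-\propto\mathbf 1\{m_->2q^{\varepsilon/2-1}/K\}$.

With good enough approximations, for large $K$,

$$D_0:=\mathbb E[F_+'(Z)-F_-'(Z)]=\mathbb E[Z(F_+-F_-)(Z)]\ge(1-\varepsilon)D.$$

Weights of the first kind have normalizing constant $(1+o(1))\sqrt{\pi/2}/K_\pm$. When $q_0=0$, the normalizing constant of $\Pi_-$ tends to $1$, and $\sup F_-\le q^{\varepsilon/2-1}$ for large $K$. In both cases,

$$\Pi_\pm F_\pm(G)\le\min\Big\{(1+\varepsilon+o(1))\sqrt{\tfrac2\pi}\,Km_\pm\mathbf 1\{m_\pm\ge\tau\},\ CK^{1/2-4\delta}\Big\}.\tag{12}$$

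Let $\rho_\pm$ be $\Pi_\pm F_\pm(G)$ normalized to mean one. Our candidate is $\rho=\kappa(\rho_+-\rho_-)$, with $\kappa\le C\sqrt K$ to be chosen.

**Reduction to products.** Fix a sign and drop it from $F,\chi,t$. The weight $\Pi_\pm$ is a mixture of product densities $\Pi_y\propto\mathbf 1\{m_\pm>y\}$, with

$$y\le2K^{-1/2-4\delta},\qquad K_\pm y\le\ln K.$$

Put $y_k=y$ for units of the chosen sign, and $y_k=0$ for the others. We use the elementary bounds

$$h\le\sqrt K,\quad \mathbb Eh^2\le C\ln K,\quad \mathbb Eh^3\le C\sqrt K,\quad \mathbb Eh^4\le CK,\quad \mathbb Eh\mathbf 1\{|Z|\le y\}\le C\sqrt y .$$

For $|\operatorname{Re}\theta|\le2\sqrt{\ln K}$, we have $|e^{\theta c_k\psi(z_k)/\sqrt K}|\le Ce^{|z_k|}$.

Under $\Pi_y$, the mean of $G$ is $O(K^{-\delta}\sqrt{\ln K})$ and its variance is $1+O(\ln^{-2}K)$. The third absolute moments of its summands, even with the weight $e^{|z_k|}$, add up to $O(K^{-3\delta})$. Taylor expansion of each factor gives

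$$\mathbb E_0\Pi_ye^{\theta G}=e^{\theta^2/2+o(1)}\qquad\text{for complex }|\theta|\le2\sqrt{\ln K}.\tag{13}$$

Thus the weight $\Pi_ye^{tG-t^2/2}$ has mass $1+o(1)$, and under it $G-t$ converges in law to $Z$. Uniformly in $y$ and $c_-$,

$$a_y:=\mathbb E_0\Pi_yF(G)\to1,\qquad a_y':=\mathbb E_0\Pi_yF'(G)=\mathbb EF'(Z)+o(1+|t|).$$

For $\theta=t+is$ with $|s|\le K^{1/4}$, write $\Pi_ye^{\theta G}=(\mathbb E_0\Pi_ye^{\theta G})\prod_k(1+\pi_k(z_k))$ with centered $\pi_k$. The same elementary bounds give

$$\begin{gathered}{}[\pi_k]\le C(1+|\theta|)K^{-1/2},\qquad\|\pi_k\|_2\le C(1+|\theta|)K^{-1/4},\\ \big\|1+\pi_k-\mathbf 1\{|z_k|>y_k\}(1+\theta c_k\psi/\sqrt K)\big\|_2\le C(1+|\theta|)^2K^{-1/2-2\delta}.\end{gathered}$$

We integrate these estimates using Fourier inversion:

$$F(G)=\int\hat\chi(s)\,e^{-ist-t^2/2}e^{\theta G}\,ds.$$

Multiplication by $\theta$ turns $F$ into $F'$. By (13), $|\mathbb E_0\Pi_ye^{\theta G}|\le2e^{t^2/2}$ and $\|\Pi_ye^{\theta G}\|_2\le K^C$ for all $s$. Since $\hat\chi$ decays rapidly, the range $|s|>K^{1/4}$ is negligible. Lemma 3(b) now yields

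$$\Big\|\rho-\sum_k\mathbb E_0[\rho\mid z_k]\Big\|_*\le K^{-1/4+o(1)}.\tag{14}$$

Up to an $L^2$ error $K^{-1/2-2\delta+o(1)}$, we also obtain

$$\mathbb E_0[\Pi_yF(G)\mid z_k]=\mathbf 1\{|z_k|>y_k\}\big(a_y+a_y'c_k\psi(z_k)/\sqrt K\big).$$

The last parenthesis lies in $[0,2]$ when $|z_k|\le y_k$. The cutoff in $\rho_\pm$ acts only on units with $s_k=\pm1$. Therefore

$$\phi_k:=s_k\mathbb E_0[\rho\mid z_k]=A|c_k|\psi-n_k^0+n_k^1,\tag{15}$$

where

$$A=(1+o(1))\frac{\kappa D_0}{\sqrt K},\qquad n_k^0\ge0,\qquad[n_k^0]\le CK^{-4\delta},\qquad\|n_k^1\|_2\le K^{-2\delta+o(1)}.$$

The coefficient $A$ is the same for all $k$.

**Normalization.** The number $\mathbb E\phi_k(Z)\sigma(Z)$ depends only on $s_k$. It is linear in $\kappa$ and continuous in $c_-$. For $A\asymp1$, it equals $A|c_k|\varsigma/2+O(K^{-\delta})$. If both signs occur, the intermediate value theorem gives $c_-$ for which the two values agree. Choose $\kappa$ to make them equal to $1$. Then

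$$A\to2/\varsigma,\qquad \kappa=(1+o(1))\frac{2\sqrt K}{\varsigma D_0}.$$

We record four properties of $\rho$.

**(P1)** It is centered and even in each $z_k$, and $\mathbb E_0\rho\,|z_k|=2s_k$.

**(P2)** By (12) and (4), for every $k$,

$$s_k\rho\le2(1+3\varepsilon)\frac{P_c}N\,|z_k|\,\mathbf 1\{|z_k|\ge\tau\}.$$

**(P3)** We have $|\rho|\le CK^{1-4\delta}$. Both $\mathbb E_0\rho^2$ and $\mathbb E_0[\rho^2\mid z_k]$, for $|z_k|\le1$, are at most $CK^{3/2-4\delta}$. Indeed, $\rho_\pm\le C\Pi_\pm e^{t_\pm G-t_\pm^2/2}$ has bounded conditional mean for $|z_k|\le1$.

**(P4)** By (15), Lemma 4 applies to the $\phi_k$, with $n_k=A|c_k|K^{-\delta}h+n_k^0-n_k^1$. By (5), for $u_1\le|u|\le1$,

$$\mathbb E_0n_kR_{k,u}\ge K^{-\delta-o(1)}|u|^{3/2}.$$

### D.2 From the population to the samples

Let $\Phi(x)=(\Phi^{\rm in},S\xi^\top)$, where $\Phi^{\rm in}=\big(1,\ z,\ (\operatorname{sgn}(z_k)z-\sqrt{2/\pi}\,e_k)_{k\le K}\big)$. We want weights satisfying

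$$\sum_\mu r_\mu=0,\qquad\sum_\mu r_\mu x_\mu=0,\qquad\sum_\mu r_\mu\operatorname{sgn}(z_{\mu k})x_\mu=2s_k\tilde\Gamma e_k.\tag{16}$$

These equations prescribe the value of $\sum_\mu r_\mu\Phi(x_\mu)$. By (P1), $\mathbb E_0\rho\Phi$ is within $2\|\Gamma-I\|_{\rm F}$ of that value.

**Lemma 6.** *Let $1\le V\le H^2\le K^2$. Suppose $|\varrho|\le H$, $\mathbb E_0\varrho^2\le V$, and $\mathbb E_0[\varrho^2\mid z_k]\le V$ for $|z_k|\le1$. On a batch of $P'\ge NK^{3/2}/\ln K$ samples independent of $\varrho$, put $r_\mu=(\varrho\,\mathbf 1_\Omega/L)(x_\mu)/P'$. Then w.h.p. the functional $\Lambda f=\sum_\mu r_\mu f(x_\mu)-\mathbb E_0\varrho f$ satisfies*

$$\|\Lambda\|_*+\|\Lambda(S\xi^\top)\|_{\rm op}+|\Lambda\Phi^{\rm in}|\le K^{o(1)}\big(K^{-3/4}\sqrt V+H/K\big).$$

*Proof.* The bias caused by $\mathbf 1_\Omega$ is negligible in all three norms, because $\|\varrho\mathbf 1_{\Omega^c}\|_2$ is negligible. The total variance of $\Lambda\Phi^{\rm in}$ is at most $CH^2K^2/P'=o(H^2/K^2)$.

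Let $T=\ln^2K$. Consider the test functions $\sigma_w$ and $(a\cdot S)(v\cdot\xi)$, with unit vectors $w,a,v$. They have bounded sub-exponential norm. Splitting their moments at level $T$ shows that the summands $(\varrho\mathbf 1_\Omega/L)f$ satisfy Bernstein's moment condition, with variance $CVT^2$ and scale $CHT$.

For $R_{k,u}$, split at $|u\cdot x|=T|u|$. Below this level, $R_{k,u}$ vanishes unless $|z_k|\le T|u|$. The variance and scale are then $CVT^3|u|^3$ and $CHT|u|$. In all cases, Cauchy–Schwarz shows that the part above the level adds a negligible amount to the variance parameter.

Apply Bernstein's inequality with failure probability $e^{-N\ln^2K}$, and take a union bound over nets of mesh $K^{-10}$. For $R_{k,u}$ the deviation is at most

$$K^{o(1)}\big(K^{-3/4}\sqrt V\,|u|^{3/2}+K^{-3/2}H|u|\big).$$

This has the required form because $|u|\ge u_1$. For the other test functions, replace $|u|$ by $1$.

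The net controls the operator norm directly. For $\sigma_w$ and $R_{k,u}$, leaving the net costs at most $CHK^{-10}$, since w.h.p. the empirical covariance of $x$ is bounded. ∎

Split the samples into one batch of size about $(1+4\varepsilon)P_c$ and two of size about $\varepsilon P_c/2$.

**First batch.** Apply Lemma 6 to $\rho$. By (P3), all errors are at most $K^{-2\delta+o(1)}$.

**Two golfing steps.** Let $B$ be the current value of $\sum_\mu r_\mu S(z_\mu)\xi_\mu^\top$, which (16) requires to vanish. Let $\Pi_0\propto\mathbf 1\{\min_k|z_k|\ge\tau\}$ have mean one, so that $\Pi_0\le2$. Put

$$\varrho_B=-\Pi_0\,S^\top B\xi .$$

Then $\mathbb E_0\varrho_BS\xi^\top=-B$ and $\mathbb E_0\varrho_B\Phi^{\rm in}=0$. Gaussian integration by parts gives $\mathbb E_0\varrho_Bf=-\mathbb E_0\Pi_0S^\top B\nabla_\xi f$. By Cauchy–Schwarz and (5), $\|\varrho_B\|_*\le C\|B\|_{\rm op}$.

If $\|B\|_{\rm op}\le\beta$, clipping $\varrho_B$ at $H=\beta\sqrt K\ln K$ changes it negligibly in $L^2$. Apply Lemma 6 to the clipped function on a fresh batch, with $V=H^2$. The new value of $B$ has norm at most $K^{-1/4+o(1)}\beta$.

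After two steps, $\|B\|_{\rm op}\le K^{-1/2-2\delta+o(1)}$. As $B$ has $K+1$ rows, the total Euclidean defect in $\sum_\mu r_\mu\Phi(x_\mu)$ is at most $K^{-2\delta+o(1)}$.

**Exact correction.** Under $\mathbb E_0$, the coordinates of $\Phi$ are orthogonal except for the pairs $\operatorname{sgn}(z_k)z_l$ and $\operatorname{sgn}(z_l)z_k$, which have correlation $2/\pi$. So $\|a\cdot\Phi\|_2\ge c|a|$. Also $\|a\cdot\Phi\|_4\le C|a|$, by conditioning on the $|x_i|$ and applying Bonami's inequality to the signs.

Call $x$ *good* if $z\in\Omega$ and $\min_k|z_k|\ge\tau$. This has probability $1-o(1)$. By the Paley–Zygmund inequality, each set $\{x\text{ good},\ |a\cdot\Phi|\ge c|a|\}$ has probability at least $c$. These sets form a class of VC dimension $O(NK)=o(P)$. So w.h.p.

$$\frac1P\sum_{\mu\text{ good}}|a\cdot\Phi(x_\mu)|\ge c|a|\qquad\text{for all }a.\tag{17}$$

By $\ell^1$–$\ell^\infty$ duality, the defect can be removed exactly by adding weights of size at most $K^{-2\delta+o(1)}/P$ on the good samples. This correction has $\|\cdot\|_*$ norm at most $K^{-2\delta+o(1)}$. To see this, use $\sigma_w\ge0$ and $R_{k,u}\ge0$, and apply Lemma 6 with $\varrho=1$.

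The final weights satisfy (16). By (14) and the estimates above,

$$\Big\|\sum_\mu r_\mu\delta_{x_\mu}-\sum_ks_k\phi_k(z_k)\Big\|_*\le K^{-2\delta+o(1)}.\tag{18}$$

All weights added after the first batch are $o(\tau/N)$, and they are supported where $\min_k|z_k|\ge\tau$. Together with (P2), this gives

$$s_kr_\mu\le\frac{2-\varepsilon}{N}\,|z_{\mu k}|\,\mathbf 1\{|z_{\mu k}|\ge\tau\}\qquad\text{for all }\mu,k.\tag{19}$$

### D.3 Verification and uniqueness

By (16), $\eta_r$ is even and $\eta_r(e_k)=s_k$. We show that $|\eta_r(w)|<|w|_\Gamma$ whenever $w$ lies on none of the lines $\mathbb Re_k$.

By Lemma 4(a) and (18), only the upper bound on $s_k\eta_r(e_k+u)$ remains, for $u\perp e_k$ with $0<|u|\le1$. Uniformly in such $u$,

$$s_k\eta_r(e_k+u)=1+u^\top\tilde\Gamma e_k+s_k\sum_\mu r_\mu R_{k,u}(x_\mu),$$

$$|e_k+u|_\Gamma=1+u^\top\tilde\Gamma e_k+(1+o(1))\big(\sqrt{1+|u|^2}-1\big).$$

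It therefore suffices to prove

$$s_k\sum_\mu r_\mu R_{k,u}(x_\mu)\le\sqrt{1+|u|^2}-1-c|u|^2.\tag{20}$$

**Large displacements.** For $|u|\ge u_1$, (20) follows from Lemma 4(b). The margin $K^{-\delta-o(1)}|u|^{3/2}$ in (P4) exceeds the error in (18).

**Small displacements.** For $|u|<u_1$, use (19) and the inequality $a(b-a)_+\le b^2/4$. The left side of (20) is at most

$$\frac{2-\varepsilon}{4N}\sum_\mu(u\cdot x_\mu)^2\,\mathbf 1\{|u\cdot x_\mu|>|u|\ln K\}.$$

Let $j=\lceil2N/\ln^2K\rceil$. Since $j\ln(eP/j)=o(N)$, a union bound shows that w.h.p. every matrix formed by $j$ samples has squared operator norm at most $(1+o(1))N$.

Fewer than $j$ terms can then appear in the sum, because $j$ of them would contribute at least $2N|u|^2$. The sum is consequently at most $(1+o(1))N|u|^2$. The left side of (20) is at most $(\frac12-\frac\varepsilon4+o(1))|u|^2$, which proves (20).

**Uniqueness.** We have built a certificate whose inequality is strict off the teacher lines. Every interpolator satisfies $\int\eta_r\,d\nu=r\cdot y^\star=\sqrt K$. Hence the minimum cost is $\sqrt K$, and every minimizer is supported on $\{\pm w_k^\star\}$.

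The difference between such a minimizer and $f^\star$ is a combination of $1$, $z_k$ and $|z_k|$. It thus has the form $a\cdot\Phi$, and it vanishes on the samples. By (17), $a=0$. The minimizer therefore has mass $s_k/\sqrt K$ at $w_k^\star$, no mass at $-w_k^\star$, and bias $b^\star$. ∎
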